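\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Comparison for non-local switching systems]
{An elementary proof of the comparison principle for optimal switching
systems with a linear non-local operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider viscosity solutions of polynomial growth to the system
\[
\min\Bigl\{-\cH u_i-\psi_i,\ u_i-\max_{j\ne i}(u_j-c_{i,j})\Bigr\}=0,
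\qquad u_i(\cdot,T)=g_i,\qquad 1\le i\le d,
\]
in $\R^N\times[0,T]$. Here $\cH$ is a linear, possibly degenerate, parabolic
integro-differential operator with bounded jumps, whose coefficients are
continuous and Lipschitz in space. The data are continuous and of polynomial
growth. The switching costs $c_{i,j}$ satisfy the no-loop condition and may
have either sign. We give a short, self-contained proof of the comparison
principle of Lundstr\"om, Nystr\"om and Olofsson. Poisson's formula in a ball
replaces the non-local Jensen--Ishii lemma, and with it Alexandrov's theorem
and Jensen's lemma. Perron's method then yields their existence theorems in a
stronger form: if the terminal data are compatible with the obstacles, a
unique continuous solution exists as soon as there is one supersolution.

\medskip\noindent
2020 \emph{Mathematics Subject Classification.} 35D40, 35B51, 35R09, 49L25.
\end{abstract}

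\maketitle

\section{Introduction and statement of main results}

\noindent
The subject of this paper is the terminal value problem
\begin{equation}\label{system}
\min\bigl\{-\cH u_i-\psi_i,\ u_i-\cM_iu\bigr\}=0,\qquad
u_i(\cdot,T)=g_i,\qquad i\in\{1,\dots,d\},
\end{equation}
in $Q=\R^N\times[0,T]$, where $d\ge2$, $u=(u_1,\dots,u_d)$ and
$\cM_iu=\max_{j\ne i}(u_j-c_{i,j})$. The operator $\cH=\cL+\cI$ has the local
and non-local parts
\begin{align*}
\cL\phi&=\partial_t\phi+\tr\bigl(\sigma\sigma^\ast(x,t)D^2\phi\bigr)
+a(x,t)\cdot D\phi,\\
\cI\phi&=\int\bigl[\phi(x+\eta(x,t,z),t)-\phi(x,t)
-\chi_{\{|z|\le1\}}\,\eta(x,t,z)\cdot D\phi(x,t)\bigr]\,\nu(dz).
\end{align*}
Here $\sigma$ is an $N\times N$ matrix, $a$ and $\eta$ take values in $\R^N$,
and $\nu$ is a positive Radon measure on $\R^l\setminus\{0\}$.

The system is the dynamic programming equation of a multi-modes optimal
switching problem. A facility earns at the rate $\psi_i$ in mode $i$ and pays
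$c_{i,j}$ to pass from mode $i$ to mode $j$, while the market follows the jump
diffusion generated by $\cH$. A negative cost represents a subsidy.
Lundstr\"om, Nystr\"om and Olofsson \cite{LNO14} established comparison and
existence theorems for \eqref{system} with costs that depend on $(x,t)$ and
may change sign. Our purpose is to prove these theorems by elementary means.

\subsection{Assumptions}
The coefficients $\sigma$, $a$ and $\eta$ are continuous in $(x,t)$, and
$\eta$ is Borel in $z$. With $m(z)=\min\{|z|,1\}$ and a constant $A$, they
satisfy
\begin{equation}\label{coeff}
\begin{gathered}
|\sigma(x,t)-\sigma(y,t)|+|a(x,t)-a(y,t)|\le A|x-y|,
\qquad \int m^2\,d\nu<\infty,\\
|\eta(x,t,z)|\le A\,m(z),\qquad
|\eta(x,t,z)-\eta(y,t,z)|\le A\,m(z)|x-y|.
\end{gathered}
\end{equation}
No non-degeneracy is required. For the data we assume that
\begin{equation}\label{data}
\psi_i,\ c_{i,j},\ g_i\ \text{ are continuous and of polynomial growth in $x$,
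uniformly in $t$}.
\end{equation}
The costs satisfy $c_{i,i}=0$ and the no-loop condition
\begin{equation}\label{noloop}
c_{i_1,i_2}+\dots+c_{i_{k-1},i_k}+c_{i_k,i_1}>0\ \text{ in $Q$,
\quad for distinct $i_1,\dots,i_k$, $k\ge2$}.
\end{equation}
For existence we also need the compatibility condition
\begin{equation}\label{compat}
g_i(x)\ge g_j(x)-c_{i,j}(x,T)\quad\text{for all $i,j$ and $x$}.
\end{equation}
All of these conditions follow from the standing assumptions of \cite{LNO14}.

\subsection{Statement of main results}
Sub- and supersolutions are those of \cite{LNO14}, recalled in
Definition~\ref{def} below. In particular, they are semi-continuous and of
polynomial growth. Inequalities between vectors are meant componentwise.

\begin{theorem}\label{thm1}
Assume \eqref{coeff}--\eqref{noloop}. If $u$ is a viscosity subsolution and
$v$ a viscosity supersolution to \eqref{system}, then $u\le v$ in
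$\R^N\times(0,T]$.
\end{theorem}

\begin{theorem}\label{thm2}
Assume \eqref{coeff}--\eqref{compat}, and suppose that \eqref{system} has a
viscosity supersolution. Then \eqref{system} has exactly one viscosity
solution $u$ that is continuous on $Q$ and of polynomial growth. Moreover,
$u^-\le u\le u^+$ on $Q$ for every continuous subsolution $u^-$ and every
continuous supersolution $u^+$.
\end{theorem}

\begin{theorem}\label{thm3}
Assume \eqref{coeff}--\eqref{compat}. Suppose that
$c_{i,j}+c_{j,k}\ge c_{i,k}$ for all $i,j,k$, and that
$c_{i,j}\in C^{1,2}(\R^N\times[0,T))$ with $\partial_tc_{i,j}$, $Dc_{i,j}$ and
$D^2c_{i,j}$ of polynomial growth. Then the conclusions of
Theorem~\ref{thm2} hold.
\end{theorem}

\begin{remark}
These statements contain Theorems 1.1, 1.2 and 1.3 of \cite{LNO14},
respectively. Theorem 1.2 there assumes families of continuous sub- and
supersolutions that act as barriers at every terminal point. Here one
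supersolution suffices, and this condition is clearly necessary. Theorem 1.3
there assumes in addition that all $g_i$ equal one Lipschitz function, and it
imposes specific growth rates.
\end{remark}

\begin{remark}
Our proof uses the linearity of $\cH$. It does not cover the Bellman--Isaacs
systems mentioned, without proof, in Remark 1.5 of \cite{LNO14}.
\end{remark}

\subsection{The contribution in relation to the literature}
The comparison proof in \cite{LNO14} rests on the non-local Jensen--Ishii
lemma of Barles and Imbert \cite{BI08}; see also Jakobsen and Karlsen
\cite{JK06}. Lemmas of this type also underlie the comparison results for
switching systems in \cite{BJK10}, \cite{HZ15} and \cite{LOO19}. Like the local
version in \cite{CIL92}, they depend on Alexandrov's theorem on the second
derivatives of convex functions and on Jensen's lemma on the measure of
contact sets. Della Corte, Fuchs, Kraaij and Nendel \cite{DFKN24} replace the
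matrix inequalities by test functions and couplings. Their viewpoint is the
closest to ours, but their test functions still come from Jensen's lemma.
Probabilistic routes to uniqueness go back to Lions \cite{L83}; see also
\cite{RTZ20}, where a larger class of test functions is used.

We use none of these results. After doubling the variables, only the second
order terms are hard to compare. We compose both sup-convolutions with the
same affine map $\xi\mapsto P+\tau\xi$, where $\tau$ is a frozen diffusion
matrix. However degenerate $\sigma$ is, the second order part of $\cH$ then
becomes the Laplacian in $\xi$, up to an error controlled by the Lipschitz
condition (Lemma~\ref{transfer}). For the Laplacian, Poisson's formula gives
one test function that serves both sides (Lemma~\ref{poisson}). The two
contact points may differ, but this function has constant Laplacian, so its
contributions cancel. These two lemmas take a few lines each and replace the
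whole theory of semijets. We have not found this argument in the literature.

The other ingredients are known, and we prove them in the form needed.
Doubling of variables and sup-convolution are standard, see \cite{JLS88} and
\cite{CIL92}. Comparison with a Poisson integral is the basic device in the
theory of subharmonic functions. For the evaluation of the non-local term on
the solution itself, see \cite{BI08} and \cite{CS09}. The use of the no-loop
condition is due to Ishii and Koike \cite{IK91}; we follow \cite{LNO14} in
this step, in the use of a polynomial weight, and in the final estimate of
the jumps. Existence is obtained by Ishii's version of Perron's method
\cite{I87}, as in \cite{BJK10} and \cite{LNO14}, with a barrier function
similar to those of \cite{LOO19}. Beyond calculus and the convergence theorems
of integration, the only fact we quote is that a continuous function on a
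sphere has a continuous harmonic extension to the ball.

\subsection{Outline of the paper}
Section~\ref{sec2} recalls the notion of solution and puts it in a convenient
form. Theorem~\ref{thm1} is proved in Section~\ref{sec3}, and
Theorems~\ref{thm2} and~\ref{thm3} in Section~\ref{sec4}.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
We write $X=(x,t)$, and $X+\zeta=(x+\zeta,t)$ for $\zeta\in\R^N$. The symbols
$D$ and $D^2$ refer to $x$, and $\nabla=(D,\partial_t)$. Functions in
$C^{1,2}$ have one continuous derivative in $t$ and two in $x$. Matrices carry
the norm $|S|^2=\tr(SS^\ast)$. Neighborhoods and local extrema in the variable
$X$ are relative to $Q$. The letter $c$ denotes a constant that may vary. We
shall often use that, if an upper semi-continuous function on a compact set
has only one maximum point, then every maximizing sequence converges to it.

The function $a+\int_{|z|>1}\eta\,d\nu$ is again continuous, and Lipschitz in
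$x$. We rename it $a$ and drop the factor $\chi_{\{|z|\le1\}}$ from $\cI$.
This changes neither $\cH$ nor the operators $\cH^\kappa$ below. The integrand
of the non-local term is now
\[
K(X,z,w,p)=w(X+\eta(X,z))-w(X)-p\cdot\eta(X,z).
\]

\subsection{Viscosity solutions}
For $0<\kappa<1$, and with $p=D\phi(X)$, let
\[
\cH^\kappa(\phi,w)(X)=\cL\phi(X)+\int_{|z|<\kappa}K(X,z,\phi,p)\,\nu(dz)
+\int_{|z|\ge\kappa}K(X,z,w,p)\,\nu(dz).
\]

\begin{definition}\label{def}
A vector $u$ of upper semi-continuous functions of polynomial growth on $Q$ is
a \emph{viscosity subsolution} to \eqref{system} if, for each $i$, we have
$u_i(\cdot,T)\le g_i$ and
\[
\min\bigl\{-\cH^\kappa(\phi,u_i)-\psi_i,\ u_i-\cM_iu\bigr\}\le0
\quad\text{at $X$, for all $\kappa\in(0,1)$},
\]
whenever $X\in\R^N\times(0,T)$, $\phi\in C^{1,2}(\R^N\times[0,T))$,
$\phi\ge u_i$ and $\phi(X)=u_i(X)$. For a \emph{viscosity supersolution} the
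functions are lower semi-continuous and the three inequalities are reversed.
A \emph{viscosity solution} is both. If the condition also holds at the points
of $\R^N\times\{0\}$, we speak of a sub- or supersolution \emph{up to $t=0$}.
\end{definition}

The last notion serves only to obtain continuity at $t=0$ in
Theorem~\ref{thm2}.

We now remove $\kappa$. Say that $\phi$ \emph{touches $w$ from above (below)
at $X$} if $\phi$ is $C^{1,2}$ near $X$ and $w-\phi$ has a finite local maximum
(minimum) at $X$. Touching from above implies, for $p=D\phi(X)$ and some
$C,r>0$, that
\begin{equation}\label{parab}
w(X+\zeta)\le w(X)+p\cdot\zeta+C|\zeta|^2\qquad\text{for }|\zeta|\le r.
\end{equation}
If $w$ is Borel and locally bounded above, we may take $r=A$ by increasing
$C$. Then $K(X,z,w,p)\le CA^2m(z)^2$, so that
\[
\cI(X,w,p)=\int K(X,z,w,p)\,\nu(dz),\qquad
\cH(\phi,w)(X)=\cL\phi(X)+\cI(X,w,D\phi(X))
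\]
are defined in $[-\infty,\infty)$. Touching from below is symmetric.

For a test function of a subsolution we have
$K(X,z,u_i,p)\le K(X,z,\phi,p)$. By monotone convergence,
$\cH^\kappa(\phi,u_i)(X)$ therefore decreases to $\cH(\phi,u_i)(X)$ as
$\kappa\downarrow0$. The limit involves $\phi$ only through its derivatives at
$X$. Moreover, any function touching $u_i$ from above becomes a global test
function once we add a constant and glue it, by a cutoff, to a polynomial
majorant of $u_i$. The same applies to supersolutions. Hence the conditions at
$X$ in Definition~\ref{def}, for a subsolution $u$ and a supersolution $v$, are
equivalent to
\begin{align}
&\left.\begin{array}{l}
\phi\text{ touches $u_i$ from above at $X$}\\
\text{and }u_i(X)>\cM_iu(X)
\end{array}\right\}
\ \Longrightarrow\ \cH(\phi,u_i)(X)+\psi_i(X)\ge0,\label{sub}\\
&\ \ \phi\text{ touches $v_i$ from below at $X$}\ \Longrightarrow\
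\left\{\begin{array}{l}
\cH(\phi,v_i)(X)+\psi_i(X)\le0\\
\text{and }v_i(X)\ge\cM_iv(X).
\end{array}\right.\label{super}
\end{align}

\begin{lemma}\label{fatou}
Let $w:Q\to[-\infty,\infty)$ be upper semi-continuous and let $w_n\le w$ be
Borel. Suppose that $X_n\to X$, $p_n\to p$ and $w_n(X_n)\to w(X)\in\R$. If
$(X,w,p)$ and all $(X_n,w_n,p_n)$ satisfy \eqref{parab} with the same $C$ and
$r$, then
\[
\limsup_{n\to\infty}\cI(X_n,w_n,p_n)\le\cI(X,w,p).
\]
\end{lemma}

\begin{proof}
As above we may take $r=A$, with $C$ independent of $n$. The integrands
$K(X_n,z,w_n,p_n)$ are then at most $CA^2m(z)^2$, and their upper limit is at
most $K(X,z,w,p)$. Apply Fatou's lemma.
\end{proof}

\subsection{A weight function}
If $\phi\in C^{1,2}$, then $\cH\phi$ is continuous, by dominated convergence.
By \eqref{coeff} and Taylor's formula,
\begin{equation}\label{taylor}
|\cH\phi(X)|\le c(1+|x|)|\nabla\phi(X)|
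+c(1+|x|)^2\sup_{|\zeta|\le A}|D^2\phi(X+\zeta)|.
\end{equation}
Let $h=R(1+|x|^2)^\gamma$, where $R\ge1$ and the integer $\gamma\ge1$ will be
chosen later. Then $\cH h\le(\lambda-1)h$ for some $\lambda\ge1$, and so
\begin{equation}\label{rho}
\rho=e^{\lambda(T-t)}h\qquad\text{satisfies}\qquad \cH\rho\le-\rho\le-h.
\end{equation}

\section{The comparison principle: proof of Theorem \ref{thm1}}\label{sec3}

\noindent
We begin with the two lemmas that handle the second order terms.

\begin{lemma}\label{poisson}
Let $B=\{\xi\in\R^N:|\xi|<s\}$, let $U_1,U_2\in C(\overline B)$, and suppose
that $U_1+U_2$ attains its maximum at $0$. Then there is $\varphi\in C^2(B)$,
with $\Delta\varphi$ constant, such that each of $U_1-\varphi$ and
$U_2+\varphi$ has a local maximum in $B$.
\end{lemma}

\begin{proof}
We may assume $U_1(0)=U_2(0)=0$. Let $W$ be the harmonic extension of
$U_1|_{\partial B}$ and put $\varphi=W-W(0)(1-|\xi|^2/s^2)$. Both
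$U_1-\varphi$ and $U_2+\varphi$ are continuous on $\overline B$, vanish at $0$
and are non-positive on $\partial B$. So each attains its maximum in $B$.
\end{proof}

For $\e,\delta>0$ we use the quadratic form
\[
q(x,t)=\frac{|x|^2}{\e}+\frac{t^2}{\delta}.
\]

\begin{lemma}\label{transfer}
Let $P\in\R^{N+1}$, let $S$ and $\tau$ be $N\times N$ matrices, and let
$\varphi$ be $C^2$ near $\bar\xi\in\R^N$. Put
$\Phi(X,\xi)=q(X-P-\tau\xi)+\varphi(\xi)$. If $w(X)-\Phi(X,\xi)$ has a finite
local maximum at $(\bar X,\bar\xi)$, then some $\phi$ touches $w$ from above at
$\bar X$ and satisfies
\[
\nabla\phi(\bar X)=\nabla q(\bar X-P-\tau\bar\xi),\qquad
\tr\bigl(SS^\ast D^2\phi(\bar X)\bigr)\le
\Delta\varphi(\bar\xi)+\frac2\e|S-\tau|^2.
\]
\end{lemma}

\begin{proof}
Choose a matrix $S^+$ such that $S^+Se=e$ for all $e\perp\ker S$. The function
\[
\phi(X)=\Phi\bigl(X,\bar\xi+S^+(x-\bar x)\bigr)
\]
touches $w$ from above at $\bar X$. Since $\Phi(\bar X,\cdot)$ has a local
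minimum at $\bar\xi$, its gradient vanishes there. This gives the formula for
$\nabla\phi(\bar X)$.

Take an orthonormal basis of $\R^N$ made of bases of $\ker S$ and
$(\ker S)^\perp$. For each basis vector $e$ and all small $s\in\R$,
\[
\phi(\bar X+sSe)\le\Phi(\bar X+sSe,\bar\xi+se)
=q\bigl(\bar X-P-\tau\bar\xi+s(S-\tau)e\bigr)+\varphi(\bar\xi+se).
\]
Indeed, for $e\perp\ker S$ this is an identity, and for $e\in\ker S$ it is the
minimum property just noted. Equality holds at $s=0$. Compare the second
derivatives at $s=0$ and sum over $e$.
\end{proof}

For smooth functions, the next lemma says that $\cH(w_1+w_2)\le0$ at a maximum
point of $w_1+w_2$.

\begin{lemma}\label{sum}
Let $w_1,w_2:Q\to[-\infty,\infty)$ be upper semi-continuous, and let $w_1+w_2$
have a strict global maximum at $X_0$, where $t_0<T$. For $k=1,2$, let $f_k$
be continuous near $X_0$ and let $V_k\subset Q\times\R$ be an open
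neighborhood of $(X_0,w_k(X_0))$. Suppose that
\begin{equation}\label{hyp}
\cH(\phi,w_k)(X)\ge f_k(X)
\end{equation}
whenever $\phi$ touches $w_k$ from above at $X$ and $(X,w_k(X))\in V_k$. Then
$f_1(X_0)+f_2(X_0)\le0$.
\end{lemma}

\begin{proof}
\emph{Step 1: doubling the variables.} Let $\cC=\{X\in Q:|x-x_0|\le A+1\}$ and
$0<\delta\le\e$. Let $(X_1,X_2)$ be a maximum point of
\begin{equation}\label{doubled}
w_1(X)+w_2(Y)-\tfrac12q(X-Y),\qquad (X,Y)\in\cC\times\cC.
\end{equation}
Comparison with $(X_0,X_0)$ gives
\[
0\le\tfrac12q(X_1-X_2)\le\sum_{k=1,2}\bigl(w_k(X_k)-w_k(X_0)\bigr)\le c,
\]
with $c$ independent of $\e$ and $\delta$. Thus $X_1-X_2\to0$ as $\e\to0$.
By upper semi-continuity and the strictness of the maximum, the same
inequalities then yield
\begin{equation}\label{conv}
X_k\to X_0,\qquad w_k(X_k)\to w_k(X_0),\qquad |x_1-x_2|^2/\e\to0.
\end{equation}
Write $\sigma_k=\sigma(X_k)$, $a_k=a(X_k)$, $\eta_k=\eta(X_k,\cdot)$ and
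\[
E=|\sigma_1-\sigma_2|^2+|a_1-a_2|\,|x_1-x_2|+\int|\eta_1-\eta_2|^2\,d\nu.
\]
The maps $\sigma$, $a$ and $X\mapsto\eta(X,\cdot)\in L^2(\nu)$ are Lipschitz in
$x$ and uniformly continuous on $\cC$, and $|t_1-t_2|^2\le c\delta$. We can
therefore choose $\delta=\delta(\e)$ so small that $E\le c|x_1-x_2|^2+\e^2$.
Then $E/\e\to0$, and it suffices to prove that
\begin{equation}\label{goal}
f_1(X_1)+f_2(X_2)\le E/\e
\end{equation}
for small $\e$. Using \eqref{conv}, fix $\e$ so small that $|x_k-x_0|<1$ and
$(X_k,w_k(X_k))\in V_k$.

\emph{Step 2: passing to the Laplacian.} Put $P=(X_1+X_2)/2$ and
$\tau=(\sigma_1+\sigma_2)/2$, and define continuous functions on $\R^N$ by
\[
U_k(\xi)=\max_{X\in\cC}\bigl\{w_k(X)-q(X-P-\tau\xi)\bigr\}.
\]
We use the parallelogram law
\[
q(X-Z)+q(Y-Z)=\tfrac12q(X-Y)+\tfrac12q(X+Y-2Z)
\]
with $Z=P+\tau\xi$. It shows that $U_1+U_2$ never exceeds the maximum of
\eqref{doubled}, that equality holds at $\xi=0$, and that $X_k$ is a maximizer
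for $U_k(0)$. It also shows that any maximizers $X$ for $U_1(0)$ and $Y$ for
$U_2(0)$ satisfy $X+Y=2P$. Hence $X_k$ is the only maximizer for $U_k(0)$.

Apply Lemma~\ref{poisson} in the ball of radius $1/n$. We obtain functions
$\varphi_1^n=-\varphi_2^n$ with constant Laplacians, and local maximum points
$\xi_k^n\to0$ of $U_k-\varphi_k^n$. Let $X_k^n$ be a maximizer for
$U_k(\xi_k^n)$. These points form a maximizing sequence for $U_k(0)$, so
\[
X_k^n\to X_k,\qquad w_k(X_k^n)\to w_k(X_k)\qquad\text{as }n\to\infty.
\]
For large $n$, Lemma~\ref{transfer} applies to $w_k$ and $\varphi_k^n$ at
$(X_k^n,\xi_k^n)$, with $S=\sigma(X_k^n)$. Writing
$(p_k^n,r_k^n)=\nabla q(X_k^n-P-\tau\xi_k^n)$, we get from \eqref{hyp}
\begin{equation}\label{each}
f_k(X_k^n)\le\Delta\varphi_k^n+\frac2\e|\sigma(X_k^n)-\tau|^2
+r_k^n+a(X_k^n)\cdot p_k^n+\cI(X_k^n,w_k,p_k^n).
\end{equation}

\emph{Step 3: adding the inequalities.} When we add \eqref{each} for $k=1,2$,
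the Laplacians cancel. As $n\to\infty$ we have $r_1^n+r_2^n\to0$,
$p_1^n\to p$ and $p_2^n\to-p$, where $p=(x_1-x_2)/\e$. The maximizing
properties of $X_k^n$ and $X_k$ give \eqref{parab} with $C=1/\e$ and $r=A$.
So Lemma~\ref{fatou} applies, and
\[
f_1(X_1)+f_2(X_2)\le\frac1\e|\sigma_1-\sigma_2|^2+(a_1-a_2)\cdot p
+\cI(X_1,w_1,p)+\cI(X_2,w_2,-p).
\]
Finally, $X_k+\eta_k(z)\in\cC$. Comparing the values of \eqref{doubled} at
$(X_1+\eta_1(z),X_2+\eta_2(z))$ and at $(X_1,X_2)$, we find
\[
K(X_1,z,w_1,p)+K(X_2,z,w_2,-p)\le\frac1{2\e}|\eta_1(z)-\eta_2(z)|^2.
\]
Integration in $z$ gives \eqref{goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
We first check that $v_i(X)\ge\cM_iv(X)$ at every $X$ with $0<t<T$. Let $X_n$
minimize $v_i+n|\cdot-X|^2$ over a compact neighborhood of $X$. Then
$X_n\to X$, and for large $n$ we have $v_i(X)\ge v_i(X_n)\ge\cM_iv(X_n)$ by
\eqref{super}. The claim follows because $\cM_iv$ is lower semi-continuous.

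Suppose that the theorem fails. Choose $\gamma$ so large that $|u|+|v|=o(h)$
as $|x|\to\infty$. For small $\theta>0$, the function
\[
\max_i(u_i-v_i)-\theta(\rho+1/t)
\]
has a positive maximum, attained at a point $X_0$ with $0<t_0<T$. Let $J$ be
the set of indices $i$ that maximize $(u_i-v_i)(X_0)$.

Some $i\in J$ satisfies $u_i(X_0)>\cM_iu(X_0)$. Otherwise, for each $i\in J$
there is $j\ne i$ such that
\[
u_j-u_i\ge c_{i,j}\ge v_j-v_i\qquad\text{at }X_0,
\]
and then $j\in J$. Iterating $i\mapsto j$ leads to a loop. Summing the left
inequality along it shows that its total cost is at most $0$, contrary to
\eqref{noloop}.

Fix such an $i$. By \eqref{rho} we can choose $\mu>0$ so small that
\[
\beta=\theta(\rho+1/t)+\mu|X-X_0|^2\qquad\text{satisfies}\qquad
\cH\beta(X_0)<0.
\]
We apply Lemma~\ref{sum} with
\[
w_1=u_i,\qquad f_1=-\psi_i,\qquad w_2=-v_i-\beta,\qquad f_2=\psi_i-\cH\beta,
\]
where $w_2=-\infty$ at $t=0$. The sum $w_1+w_2$ has a strict global maximum at
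$X_0$. For $k=1$, \eqref{hyp} is \eqref{sub}, with the open set
$V_1=\{(X,s):0<t<T,\ s>\cM_iu(X)\}$. For $k=2$, take
$V_2=\{(X,s):0<t<T\}$. If $\phi$ touches $w_2$ from above, then $-\phi-\beta$
touches $v_i$ from below and
$\cH(-\phi-\beta,v_i)=-\cH(\phi,w_2)-\cH\beta$, so \eqref{hyp} follows from
\eqref{super}. The lemma gives $-\cH\beta(X_0)\le0$, a contradiction.
\hfill$\Box$

\begin{remark}\label{zero}
If $u$ and $v$ are a subsolution and a supersolution up to $t=0$, then
$u\le v$ on all of $Q$. The proof is the same, with the term $1/t$ omitted and
with $0\le t<T$ in place of $0<t<T$. Note that Lemma~\ref{sum} allows $t_0=0$.
\end{remark}

\section{Existence: proof of Theorem \ref{thm2} and Theorem \ref{thm3}}
\label{sec4}

\noindent
We use two observations, valid at every $X$ with $0\le t<T$.
\begin{itemize}
\item[(a)] If $w\ge u$ and $w_i(X)=u_i(X)$, then property \eqref{sub} for the
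index $i$ at $X$ passes from $u$ to $w$. Indeed, a function $\phi$ touching
$w_i$ from above at $X$ also touches $u_i$, and at $X$ we have
$\cM_iw\ge\cM_iu$ and $\cH(\phi,w_i)\ge\cH(\phi,u_i)$. Likewise \eqref{super}
passes from $v$ to $w$ if $w\le v$ and $w_i(X)=v_i(X)$.
\item[(b)] If $\phi,\tilde\phi$ are $C^{1,2}$ and $\phi-\tilde\phi$ has a local
maximum at $X$, then $D\phi=D\tilde\phi$ and $\cL\phi\le\cL\tilde\phi$ at $X$.
In particular, for $C^{1,2}$ vectors the classical inequalities imply
\eqref{sub} and \eqref{super}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm2}}
Let $v$ be a supersolution, and choose $h$ so that
$|v_i|,|\psi_i|,|g_i|\le h$ for all $i$. Let $\cF$ be the set of subsolutions
$w$ up to $t=0$ whose components are at most $h+1$. Define
\[
u_i=\sup\{w_i:w\in\cF\},
\]
and let $u^\ast$ and $u_\ast$ be the upper and lower semi-continuous envelopes
of $u$ on $Q$. By Theorem~\ref{thm1}, $u_i\le v_i\le h$ for $t>0$. Hence
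$u_{i\ast}\le h$ on $Q$.

\emph{Step 1: the terminal values.} Fix $y\in\R^N$ and a small $\e>0$. By
\eqref{taylor} and \eqref{rho} we have $\cH|x-y|^{2\gamma}\le ch$ and
$\cH((T-t)\rho)\le-h$. So for a large constant $C$,
\[
\beta=|x-y|^{2\gamma}+C(T-t)\rho\qquad\text{satisfies}\qquad\cH\beta\le-h.
\]
Moreover $\beta\ge0$, $\beta(y,T)=0$, and $\beta/h$ has a positive lower bound
outside each neighborhood of $(y,T)$.

For large $\Lambda\ge1$, the functions $g_i(y)-\e-\Lambda\beta$ lie below
$g_i$ at $t=T$. By (b) they form a subsolution up to $t=0$. It belongs to
$\cF$, by Theorem~\ref{thm1} and continuity. Thus $\cF$ is non-empty, $u$ has
polynomial growth, and $u_{i\ast}(y,T)\ge g_i(y)-\e$.

For the upper bound, let
\[
b_i=\e+\sup\Bigl\{g_{i_r}(y)-\sum_{s=1}^r
\bigl(c_{i_{s-1},i_s}(y,T)-\e\bigr)\Bigr\},
\]
the supremum being over all chains $i=i_0,i_1,\dots,i_r$ with $r\ge0$ and
$i_s\ne i_{s-1}$. For small $\e$, \eqref{noloop} shows that deleting a loop
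increases the expression in braces, so only chains with $r<d$ matter. Using
\eqref{compat}, and prefixing $i$ to the chains that start at $j$, we get
\[
g_i(y)+\e\le b_i\le g_i(y)+d\e,\qquad
b_i\ge b_j-c_{i,j}(y,T)+\e\quad(j\ne i).
\]
Hence $b_i\ge g_i(x)$ and $b_i\ge b_j-c_{i,j}(x,t)$ for all $i,j$, in a
neighborhood $O$ of $(y,T)$. Take $\Lambda\ge1$ so large that
$b_i+\Lambda\beta\ge h\ge v_i$ outside $O$. By (b), the vector
$(b_i+\Lambda\beta)_i$ satisfies \eqref{super} in $O$. By (a), the functions
$\min\{v_i,b_i+\Lambda\beta\}$ then form a supersolution. Theorem~\ref{thm1}
gives $u_i\le b_i+\Lambda\beta$ for $t>0$, so
$u_i^\ast(y,T)\le g_i(y)+d\e$. Letting $\e\to0$, we conclude that
$u_i^\ast=u_{i\ast}=g_i$ at $t=T$.

\emph{Step 2: $u^\ast$ is a subsolution up to $t=0$.} Let $\phi$ touch
$u_i^\ast$ from above at $X_0$, where $t_0<T$ and
$u_i^\ast(X_0)>\cM_iu^\ast(X_0)$. After adding $|X-X_0|^4$ to $\phi$, we may
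assume that $X_0$ is the only maximum point of $u_i^\ast-\phi$ in a small
compact neighborhood $\cN\subset\{t<T\}$. Choose $w^n\in\cF$ and $Y_n\to X_0$
with $w_i^n(Y_n)\to u_i^\ast(X_0)$, and let $X_n$ maximize $w_i^n-\phi$ over
$\cN$. For large $n$,
\[
(u_i^\ast-\phi)(X_n)\ge(w_i^n-\phi)(X_n)\ge(w_i^n-\phi)(Y_n)
\to(u_i^\ast-\phi)(X_0).
\]
Hence $X_n\to X_0$ and $w_i^n(X_n)\to u_i^\ast(X_0)$. Since
$\cM_iw^n\le\cM_iu^\ast$ and $\cM_iu^\ast$ is upper semi-continuous, we have
$w_i^n(X_n)>\cM_iw^n(X_n)$ for large $n$. So $\cH(\phi,w_i^n)+\psi_i\ge0$ at
$X_n$, and Lemma~\ref{fatou} gives $\cH(\phi,u_i^\ast)+\psi_i\ge0$ at $X_0$.
Thus $u^\ast\in\cF$, and therefore $u=u^\ast$.

\emph{Step 3: $u_\ast$ is a supersolution up to $t=0$.} Let $\phi$ touch
$u_{i\ast}$ from below at $X_0$, where $t_0<T$. We may assume that
$\phi\le u_{i\ast}$ in a small compact neighborhood $\cN\subset\{t<T\}$, with
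equality exactly at $X_0$. Let $w^n$ agree with $u$, except that
\[
w_i^n=\max\{u_i,\phi+1/n\}\qquad\text{on }\cN.
\]
The components of $w^n$ are upper semi-continuous, are at most $h+1$, and have
the correct terminal values. But $w^n\notin\cF$, since otherwise
$u_{i\ast}(X_0)\ge\phi(X_0)+1/n$. So \eqref{sub} fails for $w^n$ at some point
$X_n$. By (a) and Step 2, it fails for the index $i$, and
\[
X_n\in\cN,\qquad w_i^n(X_n)=\phi(X_n)+1/n>u_i(X_n)\ge u_{i\ast}(X_n).
\]
It follows that $X_n\to X_0$ and $w_i^n(X_n)\to u_{i\ast}(X_0)$. The failure of
\eqref{sub} means that
\[
w_i^n>\cM_iu\ge\cM_iu_\ast\qquad\text{and}\qquad
\cH(\phi_n,w_i^n)+\psi_i<0\qquad\text{at }X_n,
\]
for some $\phi_n$ touching $w_i^n$ from above at $X_n$. For large $n$, $\phi$
touches $w_i^n$ from below at $X_n$, so by (b) we may replace $\phi_n$ by
$\phi$. Now let $n\to\infty$ and apply Lemma~\ref{fatou} to
$-w_i^n\le-u_{i\ast}$. The constants in \eqref{parab} are uniform because
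$w_i^n\ge\phi+1/n$ on $\cN$. We obtain $u_{i\ast}\ge\cM_iu_\ast$ and
$\cH(\phi,u_{i\ast})+\psi_i\le0$ at $X_0$, which is \eqref{super}.

By Remark~\ref{zero}, $u^\ast\le u_\ast$ on $Q$. So $u$ is continuous on $Q$
and is a viscosity solution. Uniqueness and the bounds $u^-\le u\le u^+$
follow from Theorem~\ref{thm1} for $t>0$, and by continuity at $t=0$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm3}}
By \eqref{data} and \eqref{taylor} we can choose $h$ so that, for all $j$, we
have $|c_{1,j}|+|g_j|\le h$ on $Q$ and $|\cH c_{1,j}|+|\psi_j|\le h$ for
$t<T$. Put $v_j=c_{1,j}+\rho$. Then $v_j(\cdot,T)\ge g_j$, and
$\cH v_j+\psi_j\le0$ by \eqref{rho}. Moreover,
\[
v_j-(v_k-c_{j,k})=c_{1,j}+c_{j,k}-c_{1,k}\ge0.
\]
By (b), $v$ is a supersolution, and Theorem~\ref{thm2} applies.\hfill$\Box$

\end{document}
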